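\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\xv}{\mathcal{X}}
\newcommand{\yv}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}

\title{An elementary proof of the single-exponential bound for Vandermonde matrices with clustered nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a one-page proof of the lower bound of Batenkov and Goldman for the smallest singular value of an $(N+1)\times s$ Vandermonde matrix with clustered nodes on the unit circle. Suppose that the nodes are $\Delta$-separated, and that each has at most $\ell-1$ others at distance less than $\theta\le\pi$. We show that the smallest singular value is at least $\frac15\sqrt N\,(N\Delta/(4\pi e))^{\ell-1}$ whenever $16\pi s/\theta\le N\le 4\pi/\Delta$. The proof writes down Lagrange polynomials, one factor per node, and applies the Cauchy--Schwarz inequality. A short modification gives the bound, with other absolute constants, for $64\pi\ell/\theta\le N\le4\pi/\Delta$.
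\end{abstract}

\maketitle

\section{Introduction}

Let $\xv$ be a set of $s$ distinct points of $\TT=\RR/2\pi\ZZ$, and let $N\ge s-1$ be an integer. We study the smallest singular value of the $(N+1)\times s$ Vandermonde matrix
\[
\VV_N(\xv):=\bigl[e^{ikx}\bigr]_{0\le k\le N,\ x\in\xv}.
\]
This number measures how stably the weights of a measure on $\xv$ are determined by $N+1$ consecutive Fourier coefficients, and so it is a basic quantity in super-resolution \cite{BDeGY,Don,LL}.

Let $\Delta$ be the minimal distance between the nodes. If $N\Delta$ is large, then $\smin(\VV_N(\xv))$ is of order $\sqrt N$ \cite{AB,Moi}. If $N\Delta$ is small, the answer depends on how many nodes crowd together. Suppose that the nodes form clusters of at most $\ell$ points and diameter at most $\tau\Delta$, at distance at least $\theta$ from one another. Batenkov and Goldman \cite[Theorem 2.2]{BG} proved that
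\begin{equation}\label{eq:BG}
\smin(\VV_N(\xv))\ge c\sqrt N\left(\frac{N\Delta}{32\pi e}\right)^{\ell-1}
\qquad\text{whenever}\qquad
\frac{a(\ell)\,s}{\theta}\le N\le\frac{b(\ell)}{s\tau\Delta},
\end{equation}
where $a(\ell),b(\ell)>0$ depend only on $\ell$ and $c>0$ is absolute. Thus the bound is single-exponential in $\ell$, it does not deteriorate with $s$, and it remains valid as $\Delta\to0$ with $N$ and $\theta$ fixed. Their proof combines four inequalities for exponential sums with a theorem from \cite{BDiGY} on the near-orthogonality of the subspaces spanned by different clusters.

In this paper we prove \eqref{eq:BG} directly, with $a=16\pi$, $b=4\pi$ and $c=1/5$. We use nothing beyond Parseval's identity, the Cauchy--Schwarz inequality and Stirling's formula.

The main observation is that \emph{a distant node can be removed with no loss in the supremum norm}. If $x$ and $y$ are at distance at least $\theta$, there is a trigonometric polynomial of degree at most $\lceil\pi/\theta\rceil$ which equals $1$ at $x$, vanishes at $y$, and never exceeds $1$ in modulus. It exists because $0$ is a convex combination of the first few powers of $e^{i(y-x)}$. Multiplying such factors removes all the other clusters exactly, at a total degree of order $s/\theta$, which is just what \eqref{eq:BG} allows. Each of the at most $\ell-1$ nearby nodes costs a factor of order $(N\Delta)^{-1}$. One further factor, a Fej\'er kernel, localizes the resulting Lagrange polynomials and keeps $s$ out of the final estimate.

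The complete proof of the main estimate occupies Sections \ref{sub:prelim} and \ref{sub:main}. The remaining results are short consequences or variants of it.

\section{Main results}

We write $d(x,y):=\min_{k\in\ZZ}|x-y-2\pi k|\in[0,\pi]$ for the distance on $\TT$. A set is \emph{$\delta$-separated} if any two of its points are at distance at least $\delta$. The proof uses only the following property of the nodes.

\begin{definition}[Sparse configuration]\label{def:sparse}
Let $\Delta,\theta>0$ and let $\ell\ge1$ be an integer. A finite set $\xv$ in $\TT$ (or in $\RR$, with the usual distance) is \emph{$(\Delta,\theta,\ell)$-sparse} if it is $\Delta$-separated and each node has at most $\ell-1$ other nodes at distance less than $\theta$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\xv\subset\TT$ be a $(\Delta,\theta,\ell)$-sparse set of $s$ nodes, with $\theta\le\pi$. If $16\pi s/\theta\le N\le4\pi/\Delta$, then
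\begin{equation}\label{eq:main}
\smin(\VV_N(\xv))\ge\frac{\sqrt N}{5}\left(\frac{N\Delta}{4\pi e}\right)^{\ell-1}.
\end{equation}
\end{theorem}

The case of a single cluster is $\ell=s$, $\theta=\pi$. To compare with \eqref{eq:BG}, we recall \cite[Definition 2.3]{BG}.

\begin{definition}[Clustered configuration]\label{def:cluster}
Let $\Delta,\theta>0$, $1\le\ell\le s$ and $\ell-1\le\tau\le\pi/\Delta$. A set $\xv\subset\TT$ of $s$ nodes is \emph{$(\Delta,\theta,s,\ell,\tau)$-clustered} if each $x\in\xv$ belongs to a set $\xv^{(x)}\subset\xv$ of at most $\ell$ nodes such that
\begin{enumerate}
\item $\Delta\le d(x,y)\le\tau\Delta$ for all $y\in\xv^{(x)}\setminus\{x\}$;
\item $d(x,y)\ge\theta$ for all $y\in\xv\setminus\xv^{(x)}$.
\end{enumerate}
\end{definition}

\begin{corollary}[The theorem of Batenkov and Goldman]\label{cor:BG}
For every $(\Delta,\theta,s,\ell,\tau)$-clustered configuration and $N\ge s-1$, the statement \eqref{eq:BG} holds with $a(\ell)=16\pi$, $b(\ell)=4\pi$ and $c=1/5$. If $\theta\le\pi$, the constant $32\pi e$ may be replaced by $4\pi e$.
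\end{corollary}

With a different choice of the factors for distant nodes, $s$ also disappears from the hypothesis.

\begin{theorem}\label{thm:free}
Let $\xv\subset\TT$ be $(\Delta,\theta,\ell)$-sparse, with $\theta\le\pi$. If $64\pi\ell/\theta\le N\le4\pi/\Delta$, then
\[
\smin(\VV_N(\xv))\ge\frac{\sqrt N}{15}\left(\frac{N\Delta}{12\pi e}\right)^{\ell-1}.
\]
\end{theorem}

As in \cite[Theorem 2.3]{BG}, a passage to the limit gives a bound for the generalized prolate matrix
\[
\GG(\xv):=\Bigl[\frac12\int_{-1}^1e^{i\omega(x-y)}\,d\omega\Bigr]_{x,y\in\xv},\qquad\xv\subset\RR.
\]

\begin{theorem}\label{thm:prolate}
Let $\xv\subset\RR$ be a $(\Delta,\theta,\ell)$-sparse set of $s$ nodes, with $\theta\ge8\pi s$ and $\Delta\le2\pi$. Then
\[
\lambda_{\min}(\GG(\xv))\ge\frac1{25}\left(\frac{\Delta}{2\pi e}\right)^{2(\ell-1)}.
\]
\end{theorem}

\section{Prior art}

The proof in \cite{BG} has three stages. For one cluster, the inequalities of Tur\'an, Nikolskii and Salem bound an exponential sum from below in $L^2[0,N]$. A Bernstein-type inequality transfers this bound to the integers, provided that $N\gtrsim\ell^9$. Finally, the clusters are decoupled by \cite[Theorem 2.2]{BDiGY}. None of these results is used here.

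Our proof belongs to the interpolation method of Li and Liao \cite{LL}, refined by Kunis and Nagel \cite{KN}. These authors multiply a Lagrange polynomial in $e^{iqt}$, built on one cluster, by a power of the Dirichlet kernel. The product is small, but not zero, on the other clusters. In this way \cite[Corollary 4.2]{KN} obtains \eqref{eq:main} with a better prefactor, but under a lower bound on $N\theta$ which tends to infinity as $N\Delta\to0$. The factors for nearby nodes, the factorial gained by ordering those nodes, and the use of kernel sums to avoid a loss in $s$ all come from these two papers.

The closest earlier argument is that of Li \cite{Li1}, extended to higher dimensions in \cite{Li2}. Li constructs exact Lagrange polynomials, treating near and distant nodes separately. The distant nodes are split into separated classes, and each class is removed with the help of the singular value bound for separated nodes. For $N\theta\gtrsim\ell$ and $N\gtrsim s$, this gives a bound of order $\sqrt{N/s}\,(N\Delta/C)^{\ell-1}$ \cite[Corollary 1]{Li1}. Because of the factor $s^{-1/2}$, that result does not imply \eqref{eq:BG}. We keep Li's division into near and distant nodes. In Theorem \ref{thm:main}, the splitting into classes and the bound for separated nodes are both replaced by the convexity argument of Lemma \ref{lem:factor}, and a pointwise majorant removes the factor $s^{-1/2}$. Theorem \ref{thm:free} does use Li's splitting, together with the standard device of interpolating by translates of a kernel whose matrix is close to the identity (see e.g.\ \cite{CFG}).

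The fact behind Lemma \ref{lem:factor} is classical. It is the sharpness of the zero-free sector $|\arg z|<\pi/q$ for polynomials of degree $q$ with nonnegative coefficients; see \cite{Mel} for references on this sector. We have not seen it applied to the present problem.

Recently, Chen, Lin and Zhang \cite[Theorem 1.2]{CLZ} proved a bound of order $\sqrt N(N\Delta/C)^{\ell-1}$, with an unspecified constant $C$. Their gap condition involves only the sizes of neighboring clusters, and is weaker than ours. They embed $\VV_N$ in a square matrix by adding auxiliary nodes adapted to each cluster, and estimate its inverse through periodic nonuniform sampling series. In particular, bounds with a gap condition independent of $s$, which were asked for in \cite[Section 5]{BG}, are already known. What Theorem \ref{thm:free} adds is a short proof with explicit constants.

\section{Discussion}

The diameter of the clusters plays no role in our argument, and the nodes need not even split into clusters. On the other hand, the argument gives only lower bounds. It does not recover the information on angles between cluster subspaces contained in \cite{BDiGY}.

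We have not optimized the constants. For a single equispaced cluster and $\Delta\to0$, Slepian's asymptotics \cite{Sle} (see \cite[Section 3]{BG}) have the constant $4$ where Theorem \ref{thm:prolate} has $2\pi e$. We do not close this gap.

\section{Proofs}

\subsection{Preliminaries on trigonometric polynomials}\label{sub:prelim}

Let $\PP_q$ be the span of $1,e^{it},\dots,e^{iqt}$; its elements are said to have degree at most $q$. Integrals over $\TT$ are taken with respect to $dt/2\pi$. We need three elementary facts.

First, the modulated Fej\'er kernel $F_n(t):=\bigl(\frac1n\sum_{k=0}^{n-1}e^{ikt}\bigr)^2\in\PP_{2(n-1)}$ satisfies
\begin{equation}\label{eq:fejer}
F_n(0)=1,\qquad\int_\TT|F_n|=\frac1n,\qquad|F_n(t)|\le\min\Bigl\{1,\Bigl(\frac{\pi}{n\,d(t,0)}\Bigr)^2\Bigr\}.
\end{equation}
This follows from Parseval's identity, the formula for a geometric sum, and the inequality $\sin(u/2)\ge u/\pi$ on $[0,\pi]$.

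Second, list the points of a $\delta$-separated set as $y_0,y_1,\dots$ in order of increasing distance from some $t\in\TT$. Then
\begin{equation}\label{eq:pack}
d(t,y_k)\ge k\delta/2,
\end{equation}
because $y_0,\dots,y_k$ lie on an arc of length $2d(t,y_k)$.

The third fact supplies the factors of our Lagrange polynomials.

\begin{lemma}\label{lem:factor}
Let $x,y\in\TT$ be at distance $d>0$, and let $q\ge1$ be an integer. There is $p\in\PP_q$ with
\[
p(x)=1,\qquad p(y)=0,\qquad\|p\|_\infty\le\max\Bigl\{1,\frac{\pi}{qd}\Bigr\}.
\]
\end{lemma}

\begin{proof}
After a translation, $x=0$ and $y=\pm d$. If $qd\le\pi$, take $p(t)=(e^{iqt}-e^{iqy})/(1-e^{iqy})$. The denominator has modulus $2\sin(qd/2)\ge2qd/\pi$.

If $qd>\pi$, the points $1,e^{iy},\dots,e^{iqy}$ travel more than halfway around the circle, in steps of length $d\le\pi$. They are therefore not contained in an open half-circle, so $0$ lies in their convex hull. That is, $\sum_{k=0}^qw_ke^{iky}=0$ for some $w_k\ge0$ with $\sum_kw_k=1$. Take $p(t)=\sum_{k=0}^qw_ke^{ikt}$.
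\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:main}

Put $n=\lceil N/8\rceil$ and $F=F_n$. Since $\theta\le\pi$, we have $s\le s\pi/\theta\le N/16$.

\medskip
\emph{Step 1: Lagrange polynomials.} Fix $x\in\xv$. Call another node $y$ \emph{near} if $d(x,y)<\theta$, and \emph{far} otherwise. Let $p_{x,y}$ be given by Lemma \ref{lem:factor}, with $q=\lceil N/(2\ell)\rceil$ if $y$ is near and $q=\lceil\pi/\theta\rceil$ if $y$ is far. Define
\[
L_x(t):=F(t-x)\prod_{y\in\xv\setminus\{x\}}p_{x,y}(t).
\]
Then $L_x(x)=1$, and $L_x$ vanishes at all other nodes. Allowing $s$ for the rounding of the values of $q$, the degree of $L_x$ is at most
\[
\frac N4+\ell\cdot\frac N{2\ell}+s\cdot\frac\pi\theta+s\le N.
\]
The far factors have modulus at most $1$. The near nodes number at most $\ell-1$. By \eqref{eq:pack} with $t=y_0=x$, the $k$-th closest is at distance at least $k\Delta/2$ from $x$. Its factor is therefore bounded by $4\pi\ell/(kN\Delta)$, a number which is at least $1$ for $k<\ell$ because $N\Delta\le4\pi$. Hence
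\begin{equation}\label{eq:major}
|L_x(t)|\le K\,|F(t-x)|,\qquad K:=\prod_{k=1}^{\ell-1}\frac{4\pi\ell}{kN\Delta}=\frac{\ell^\ell}{\ell!}\left(\frac{4\pi}{N\Delta}\right)^{\ell-1}.
\end{equation}

\emph{Step 2: overlap of the kernels.} Fix $t\in\TT$. The nodes at distance less than $\theta/2$ from $t$ have mutual distances less than $\theta$, so there are at most $\ell$ of them. For every other node $x$, \eqref{eq:fejer} gives $|F(t-x)|\le(2\pi/(n\theta))^2\le s^{-2}$. Thus
\begin{equation}\label{eq:overlap}
\sum_{x\in\xv}|F(t-x)|\le2\ell.
\end{equation}

\emph{Step 3: Cauchy--Schwarz.} Let $\cv=(c_x)\in\CC^{\xv}$, and put $\varphi(t):=\sum_{k=0}^N(\VV_N(\xv)\cv)_k\,e^{-ikt}$, so that $\int_\TT|\varphi|^2=\|\VV_N(\xv)\cv\|_2^2$. We have
\begin{equation}\label{eq:dual}
\int_\TT L\varphi=\sum_{y\in\xv}c_yL(y)\qquad\text{for all }L\in\PP_N,
\end{equation}
since this is true for $L(t)=e^{ikt}$, $0\le k\le N$. Take $L=L_x$. By \eqref{eq:major}, the Cauchy--Schwarz inequality and \eqref{eq:fejer},
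\[
|c_x|^2\le K^2\Bigl(\int_\TT|F(\cdot-x)|\,|\varphi|\Bigr)^2\le\frac{K^2}{n}\int_\TT|F(\cdot-x)|\,|\varphi|^2.
\]
Summing over $x$ and using \eqref{eq:overlap}, we obtain
\[
\|\cv\|_2^2\le\frac{16\,\ell K^2}{N}\,\|\VV_N(\xv)\cv\|_2^2.
\]
Finally, Stirling's inequality $\ell!\ge\sqrt{2\pi\ell}\,(\ell/e)^\ell$ and $e/\sqrt{2\pi}<5/4$ give
\begin{equation}\label{eq:stirling}
\sqrt\ell\,K\le\frac54\left(\frac{4\pi e}{N\Delta}\right)^{\ell-1},
\end{equation}
and \eqref{eq:main} follows. \qed

\subsection{Proof of Corollary \ref{cor:BG}}

Let $\theta\le\pi$, and note that $4\pi/N\le\theta$. If $\ell\ge2$, then $\tau\ge1$, so $\Delta\le4\pi/N\le\theta$. Hence $\xv$ is $(\Delta,\theta,\ell)$-sparse and Theorem \ref{thm:main} applies. If $\ell=1$, the bound does not involve $\Delta$, and we apply the theorem with $4\pi/N$ in place of $\Delta$.

The proof in \cite[Section 6.3]{BG} takes $\theta\le\pi$ for granted, but Definition \ref{def:cluster} formally allows $\theta>\pi$, so we cover that case too. There is then a single cluster, $s=\ell$, and we may assume $\ell\ge2$. If $N\ge16\ell$, use Theorem \ref{thm:main} with $\theta=\pi$. Otherwise, in Step 1 omit $F$ and use $q=\lfloor N/(\ell-1)\rfloor\ge N/(2\ell)$ for all factors. Then $L_x\in\PP_N$ and $|L_x|\le K$, so \eqref{eq:dual} gives $\smin(\VV_N(\xv))\ge1/(\sqrt\ell K)$. This implies \eqref{eq:BG}, by \eqref{eq:stirling} and $\sqrt N<4\sqrt\ell\le4\cdot8^{\ell-1}$. \qed

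\subsection{Proof of Theorem \ref{thm:free}}

Let $\yv\subset\TT$ be $\theta$-separated and let $m\ge4\pi/\theta$ be an integer. By \eqref{eq:fejer} and \eqref{eq:pack},
\begin{equation}\label{eq:sepsum}
\sum_{y\in\yv}|F_m(t-y)|\le1+\sum_{k\ge1}\frac1{4k^2}<\frac32\qquad(t\in\TT).
\end{equation}
So the matrix $[F_m(y'-y)]_{y',y\in\yv}$ differs from the identity by at most $1/2$ in the $\ell^\infty$ operator norm, and its inverse has norm at most $2$. Consequently, for each $x\in\yv$ there is a function $h=\sum_{y\in\yv}a_yF_m(\cdot-y)$, with all $|a_y|\le2$, which equals $1$ at $x$ and vanishes on the rest of $\yv$. By \eqref{eq:sepsum}, $\|h\|_\infty\le3$. With $m=\lceil4\pi/\theta\rceil$, the degree of $h$ is at most $8\pi/\theta$.

Each node of $\xv$ has at most $\ell-1$ near nodes. Greedy coloring therefore splits $\xv$ into $\theta$-separated sets $\xv_1,\dots,\xv_\ell$, some possibly empty. For $x\in\xv$, apply the previous paragraph to each of the $\theta$-separated sets
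\[
\{x\}\cup\{y\in\xv_j:d(x,y)\ge\theta\},\qquad j=1,\dots,\ell,
\]
and multiply the results. The product equals $1$ at $x$, vanishes at all far nodes, is bounded by $3^\ell$, and has degree at most $8\pi\ell/\theta\le N/8$.

Use this product in place of the far factors in Step 1. Since $\ell\le N/64$, the degree of $L_x$ is at most $N/4+(N/2+\ell)+N/8\le N$, and \eqref{eq:major} holds with $3^\ell K$ in place of $K$. Since $n\ge N/8\ge4\pi/\theta$, the bound \eqref{eq:overlap} follows by applying \eqref{eq:sepsum}, with $m=n$, to each $\xv_j$. Step 3 now gives \eqref{eq:main} with the right-hand side divided by $3^\ell$, which is the claim. \qed

\subsection{Proof of Theorem \ref{thm:prolate}}

For all large $N$, the set $\frac2N\xv$, viewed in $\TT$, is $(2\Delta/N,2\theta/N,\ell)$-sparse and satisfies the hypotheses of Theorem \ref{thm:main}. Hence, for every $\cv\in\CC^{\xv}$,
\[
\frac1N\sum_{k=0}^N\Bigl|\sum_{x\in\xv}c_xe^{-ix}\,e^{2ikx/N}\Bigr|^2\ge\frac1{25}\left(\frac{\Delta}{2\pi e}\right)^{2(\ell-1)}\|\cv\|_2^2.
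\]
As $N\to\infty$, the left-hand side tends to $\frac12\int_{-1}^1\bigl|\sum_xc_xe^{i\omega x}\bigr|^2d\omega=\cv^*\GG(\xv)\cv$. \qed

\section{Entire spectrum}

Lower bounds for the other singular values $\sigma_1\ge\dots\ge\sigma_s$, of the kind given in \cite[Section 7]{BG}, follow by deleting columns.

\begin{theorem}
Let $\xv$ and $N$ satisfy the hypotheses of Theorem \ref{thm:main}. Suppose that $\xv$ is a disjoint union of sets $\mathcal C_1,\dots,\mathcal C_M$, and that nodes in different sets are at distance at least $\theta$. For $1\le m\le\ell$, put $s_m:=\sum_{j=1}^M\min\{m,|\mathcal C_j|\}$. Then
\[
\sigma_{s_m}(\VV_N(\xv))\ge\frac{\sqrt N}{5}\left(\frac{N\Delta}{4\pi e}\right)^{m-1}.
\]
\end{theorem}

\begin{proof}
Keep $\min\{m,|\mathcal C_j|\}$ nodes from each $\mathcal C_j$. The resulting set $\yv$ has $s_m\le s$ nodes and is $(\Delta,\theta,m)$-sparse. By the Courant--Fischer principle, $\sigma_{s_m}(\VV_N(\xv))\ge\smin(\VV_N(\yv))$. Now apply Theorem \ref{thm:main} to $\yv$.
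\end{proof}

\end{document}
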